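# A SUBQUADRATIC METHOD FOR ESTIMATING GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The simple graph maker of Yin, Song and Zou (2024) recovers a sparse Gaussian graphical model on $p$ variables without an irrepresentability condition. Its guarantee still needs a sample size that grows polynomially with the collinearity of the variables, and it examines all pairs of variables. We give an estimator that removes both limitations. For graphs of any bounded degree and every $\varepsilon>0$, it recovers the graph from $p^\varepsilon$ observations in $p^{2\omega/3+\varepsilon}$ operations, where $\omega$ is the exponent of matrix multiplication and $2\omega/3<1.582$. The nonzero partial correlations may be as small as $p^{-\eta}$, and the condition number as large as $\exp(p^\eta)$, for some $\eta>0$. For well-conditioned models, the same running time is attained with $O(\log p)$ observations. The exponent matches the best one known for a graph with a single weak edge. With high probability, the estimator is positive definite and has matrix norm errors that are free of the condition number.

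*Key words and phrases:* Condition number, exact recovery, Gaussian graphical model, light bulb problem, sparsity, subquadratic time.

## 1. Introduction

We consider $n$ independent observations of a Gaussian vector $(X_1,\ldots,X_p)$ with covariance matrix $\Sigma^*$ and sparse precision matrix $\Theta^*=(\theta^*_{ij})$. The off-diagonal support of $\Theta^*$ is the conditional independence graph. The aim is to recover this graph and to estimate $\Theta^*$ when $p$ is much larger than $n$.

The classical guarantees for neighborhood selection (Meinshausen and Bühlmann (2006)) and the graphical lasso (Ravikumar et al. (2011)) assume irrepresentability. Yin, Song and Zou (2024) avoid this assumption with the simple graph maker (SGM), an adaptively penalized quadratic program. Their main result, Theorem 2, states that with high probability the SGM is positive definite, has the correct support, and converges in three matrix norms.

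Two limitations remain. The first is statistical. The theorem needs a sample size at least of the order of the square of the largest variance inflation factor (Remark 3), which exceeds $p^2$ in ordinary spatial models. Exhaustive search avoids this dependence (Misra, Vuffray and Lokhov (2020)), but the exponent of its running time grows with the degree. Kelner et al. (2020) give efficient methods for some ill-conditioned classes and leave the general case open.

The second limitation is computational. The data contain $np$ numbers and a graph of bounded degree has $O(p)$ edges, yet all these methods spend at least order $p^2$ operations.

We construct an estimator, the fast graph maker (FGM), with three properties:

1. it satisfies all the conclusions of the SGM theorem, with error bounds of the same or smaller order;
2. for bounded degree, it needs only $p^\varepsilon$ observations, even if the condition number is exponential in a power of $p$;
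3. it finds the graph in $O(p^{1.59})$ operations.

Section 2 defines the estimator and relates it to earlier work. Section 3 states the results, and Section 4 gives examples. The proofs are in the appendix.

## 2. Methodology

### 2.1. Notation

We take the mean to be zero; passing to Helmert contrasts achieves this at the cost of one observation. Write $[p]=\{1,\ldots,p\}$. For vectors, $\|\cdot\|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|_{\max}$, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the entrywise maximum, Frobenius and spectral norms. The identity is $\mathrm{Id}$, and $\Pi_E$ is the orthogonal projection onto $E$.

Let $S$ be the support of $\Theta^*$, let $s=|S|$, and let $N_j$ be the set of neighbors of $j$. Each column of $\Theta^*$ has at most $d\ge2$ nonzero entries. Define

$$
\kappa=\min_{(i,j)\in S}\frac{|\theta^*_{ij}|}{\sqrt{\theta^*_{ii}\theta^*_{jj}}},\qquad
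K^2=\max_j\Sigma^*_{jj}\theta^*_{jj},\qquad
\theta_{\max}=\max_j\theta^*_{jj}.
$$

Thus $K^2$ is the largest variance inflation factor, and it is at most the condition number of $\Theta^*$. The method uses $d$, $\kappa$ and $K$ as tuning inputs. A lower bound on $\kappa$ and an upper bound on $K$ may be substituted for them.

Let $\omega\ge2$ be such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations, and put $\alpha=2\omega/3$. We may take $\omega=2.372$ (Duan, Wu and Zhou (2023)).

We count operations in exact real arithmetic. Drawing a random number and reading a binary exponent have unit cost, and an eigendecomposition has cubic cost. The latter is applied only to matrices of order at most $p^\varepsilon$. In $p^{O(\varepsilon)}$ the implied constant is absolute. All statements are for $p$ sufficiently large in terms of the fixed parameters.

### 2.2. The FGM

The method uses two subroutines, whose guarantees are in Section 3.

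- *Search*, at threshold $\rho$, takes a list of query vectors and a list of item vectors. Whenever a query has absolute inner product at least $\rho$ with some item, it returns an item with absolute inner product at least $\rho^\Lambda$. Here $\Lambda$ depends only on $\varepsilon$.
- *Dictionary* takes vectors $v_1,\ldots,v_p$. It returns slightly more than $p$ unit vectors in which every sparse combination of the $v_i$ can be expanded with little cancellation.

There are two versions of the method. In version (a), the dictionary is simply the list of nonzero $v_i$, and $B=dK$. In version (b), it is the dictionary of Theorem 1 with $k=d$ and $\zeta=\varepsilon/(10\Lambda)$, and $B=p^\zeta$. Set

$$
\delta=\frac{\kappa^2}{20},\quad \rho=\frac{\delta}{8B},\quad
t_0=\lceil6\rho^{-2\Lambda}\log(2K)\rceil,\quad
n_0=\lceil100\,\delta^{-2}t_0\log p\rceil. \tag{2.1}
$$

Let $\mathbf X_j\in\mathbb R^{n_0}$ hold the first $n_0$ observations of $X_j$.

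For disjoint sets $T,A\subset[p]$, the routine $\mathrm{Fit}(T,A)$ regresses all the variables in $T$ on those in $A$. It starts from $f_j=0$ for $j\in T$, and repeats the following round $t_0$ times.

(F1). Let $v_l=\mathbf X_l/\|\mathbf X_l\|$ for $l\in A$, and $v_j=f_j/\|f_j\|$ for $j\in T$ with $f_j\ne0$. Set the other $v_i$ to zero. Compute a dictionary $\mathcal D$ for these vectors.

(F2). Let $r_j=\mathbf X_j-f_j$. Run Search at threshold $\rho$, with queries $r_j/\|r_j\|$ for $j\in T$ and items $\mathcal D$.

(F3). If query $j$ receives an item $w$, add $\lambda w$ to $f_j$. Here $\lambda$ is the signed power of two with $\lambda/\langle r_j,w\rangle\in(1/4,1/2]$.

The routine returns $\hat s_j(T,A)=\|\mathbf X_j-f_j\|^2/n_0$. The estimator is then computed in three steps.

*Step 1.* Draw $\lceil66d^2\log p\rceil$ independent pairs $(T,U)$. For each pair, every index independently goes to $T$ with probability $1/(2d)$, to $U$ with probability $1/(2d)$, and otherwise to neither. For every binary position $m$ and digit $e\in\{0,1\}$, run $\mathrm{Fit}(T,A_{m,e})$, where

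$$
A_{m,e}=[p]\setminus\big(T\cup\{l\in U:\text{digit $m$ of $l$ is }e\}\big).
$$

*Step 2.* A run *fails* for $j\in T$ if its value $\hat s_j$ exceeds $1+10\delta$ times the smallest value obtained for $j$ in any run. Suppose that, for some pair $(T,U)$ and every $m$, exactly one digit $e$ fails for $j$. Then join $j$ to the index formed by these digits. Let $\hat S$ consist of these edges and the diagonal.

*Step 3.* Using all $n$ observations, regress each $X_j$ on its selected neighbors by least squares. Let $\hat\beta_{jl}$ be the coefficients and $\hat\sigma_j^2$ the unbiased residual variance. Put $\tilde\theta_{jj}=\hat\sigma_j^{-2}$ and $\tilde\theta_{lj}=-\hat\beta_{jl}\tilde\theta_{jj}$, with zeros outside $\hat S$. With the absolute constant $C_0$ of (A.8), define

$$
\hat\Theta=\frac{\tilde\Theta+\tilde\Theta^T}{2}+2C_0d\sqrt{\frac{\log p}{n}}\,\operatorname{diag}(\tilde\Theta). \tag{2.2}
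$$

**Remark 1.** In version (b), the fits $f_j$ need not be sparse combinations of the original variables. We therefore read the graph from residual variances instead of coefficients. The digit tests are a standard device of group testing; see Cormode and Muthukrishnan (2005).

**Remark 2.** The routine Fit is a form of matching pursuit (Mallat and Zhang (1993)). Including the current fits in (F1) makes the remaining signal a $d$-sparse combination of the $v_i$ in every round. One dictionary then serves all the regressions at once.

### 2.3. Comparison with related estimators

CLIME (Cai, Liu and Luo (2011)), the method of Ren et al. (2015), nonconvex penalization (Loh and Wainwright (2017)) and multiplicative weights (Chaturvedi and Scarlett (2020)) also dispense with irrepresentability. Their guarantees depend on eigenvalue or norm bounds, and they take at least quadratic time. Peixoto (2024) proposes a subquadratic reconstruction method based on a heuristic neighbor search.

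For general models, Misra, Vuffray and Lokhov (2020) need $O(d\kappa^{-2}\log p)$ observations and time of order $p^{2d-1}$. Kelner et al. (2020) reduce the time to order $p^d$, and obtain a fixed exponent for attractive and walk-summable models. The recent results of Shen et al. (2026) and Tirukkonda and Dasarathy (2026) concern Glauber trajectories rather than independent observations.

The idea of enlarging an ill-conditioned design to a dictionary with small $\ell_1$ representations is due to Kelner et al. (2023). They obtain efficient constructions when the covariance has few outlying eigenvalues. Chandrasekaran, Meka and Stavropoulos (2025) treat arbitrary designs with random supports. Theorem 1 treats every design and every support of bounded size.

Search is an adaptation of the correlation algorithms of Valiant (2015) and Karppa, Kaski and Kohonen (2018). Bresler (2015) noted the relevance of such algorithms to learning Ising models. They do not by themselves identify a graph, because an edge may have zero marginal correlation while almost all nonadjacent pairs are strongly correlated.

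## 3. Theory

We begin with the search routine. No assumption is made on the number of correlated pairs. Throughout, $\varepsilon>0$ is smaller than a suitable absolute constant.

**Proposition 1.** *There is an integer $\Lambda=\Lambda(\varepsilon)$ with the following property. Consider at most $N\le p^2$ queries and at most $N$ items, all in a unit ball of dimension at most $p^\varepsilon$. Let $\rho\le1/2$ and $\rho^\Lambda\ge p^{-\varepsilon}$.*

*There is a rule that answers a query $x$ using only $x$, the list of items and a random seed. The answer is either an item $z$ with $|\langle x,z\rangle|\ge\rho^\Lambda$, or "none". It is "none" only if $|\langle x,z\rangle|<\rho$ for every item. With probability at least $1-p^{-20}$, the answers to all the queries, for a common seed, are computed in $N^\alpha p^{O(\varepsilon)}$ operations.*

The next result is the main tool. It concerns arbitrary vectors.

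**Theorem 1.** *Fix $k\ge2$, $\varepsilon$ and $\zeta>0$. There are $\eta_0>0$ and a randomized algorithm with the following property. Let $v_1,\ldots,v_p$ lie in a unit ball of dimension at most $p^\varepsilon$. With probability at least $1-p^{-10}$, the algorithm uses $p^{\alpha+O(\varepsilon)}$ operations and returns a list $\mathcal D$ of at most $p^{1+3\varepsilon}$ unit vectors such that*

$$
|\langle r,u\rangle|\le p^\zeta\|u\|\max_{w\in\mathcal D}|\langle r,w\rangle|+e^{-p^{\eta_0}}|y|_1\|r\| \tag{3.1}
$$

*for every vector $r$ and every $u=\sum_iy_iv_i$ with at most $k$ nonzero coefficients.*

The first term of (3.1) contains $\|u\|$, which may be exponentially smaller than $|y|_1$. This is what removes the dependence on conditioning in our main theorem.

**Theorem 2.** *Fix $\varepsilon$. There are constants $\eta,C_1>0$ for which the following holds. Suppose that either*

*(a) $dK/\kappa\le p^\eta$ and $n\ge(dK/\kappa)^{C_1}\log p$, where $\eta$ and $C_1$ depend only on $\varepsilon$; or*

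*(b) $d$ is fixed, $\kappa\ge p^{-\eta}$, $K\le\exp(p^\eta)$ and $n\ge p^\varepsilon$, where $\eta$ depends only on $d$ and $\varepsilon$.*

*Then, with probability at least $1-p^{-2}$, the corresponding version of the FGM finds $\hat S=S$ in $p^{2\omega/3+O(\varepsilon)}$ operations, and computes $\hat\Theta$ in $O(npd^2)$ further operations. On the same event, $\hat\Theta$ is positive definite, its support is $S$, and*

$$
\|\hat\Theta-\Theta^*\|_{\max}\le\|\hat\Theta-\Theta^*\|_2\le4C_0\,d\,\theta_{\max}\sqrt{\frac{\log p}{n}},
$$

$$
\|\hat\Theta-\Theta^*\|_F\le4C_0\,d\,\theta_{\max}\sqrt{\frac{p\log p}{n}},\qquad
\max_{i\ne j}\frac{|\hat\theta_{ij}-\theta^*_{ij}|}{\sqrt{\theta^*_{ii}\theta^*_{jj}}}\le C_0\sqrt{\frac{\log p}{n}}.
$$

Because $\varepsilon$ is arbitrary, the time can be written as $p^{2\omega/3+\varepsilon}$, and in particular can be made $O(p^{1.59})$.

**Remark 3.** We compare this with Theorem 2 of Yin, Song and Zou (2024), using their notation $G,H,M,\Psi,\lambda_1,c_0$. Their identity $\Gamma^*_{SS}\operatorname{vec}(\Theta^*_S)=\operatorname{vec}(\mathrm{Id}_S)$ gives $G\ge\theta_{\max}$. The large deviation rate of a sample variance gives $c_0\le(2\max_j\Sigma^*_{jj})^{-2}$. Their probability bound is therefore positive only if $G\lambda_1\gtrsim K^2\sqrt{\log p/n}$.

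Their condition $\lambda_1<1/(2dG)$ then forces

$$
n\gtrsim d^2K^4\log p .
$$

Their max norm bound $2(2/\Psi+dG)G\lambda_1$ is at least of order $dK^2\theta_{\max}\sqrt{\log p/n}$. Up to an absolute constant, each of our three norm bounds is thus smaller by a factor of at least $K^2$. Neither $G$, $H$ nor $M$ enters Theorem 2, and positive definiteness needs no comparison of $n$ with $\lambda_{\min}(\Theta^*)$.

**Remark 4.** Step 3 is standard least squares with a diagonal correction, and could follow any consistent selector. The new part of Theorem 2 is the selection. Its speed has a price: in case (a), the exponent $C_1$ is much larger than the exponents required by quadratic-time methods. We also use normality, whereas the proof for the SGM needs only entrywise concentration of the sample covariance.

## 4. Examples

The constants in our analysis are very large, and we report no simulations. Three examples show the scope of Theorem 2.

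*Banded models.* In Models 1 and 2 of Yin, Song and Zou (2024), with the variables in unknown order, $d$, $K$ and $1/\kappa$ are bounded. Case (a) gives exact recovery from $O(\log p)$ observations in $O(p^{1.59})$ operations.

*A smooth spatial field.* Let $\mathcal L$ be the Laplacian of the $\sqrt p\times\sqrt p$ torus, with its vertices in unknown order, and let $\Theta^*=(\mathcal L+p^{-1}\mathrm{Id})^2$. Then $d=13$, $\kappa\ge1/21$ and $20p\le K^2\le21p^2$. In every row, the absolute off-diagonal entries sum to at least 44 and the diagonal entry is at most 21, so the model is not walk-summable. The SGM theorem requires $n\gtrsim p^2\log p$, and exhaustive search takes order $p^{13}$ operations. Case (b) needs $p^\varepsilon$ observations and $O(p^{1.59})$ operations.

*A single edge.* If all the variables are independent except for one pair, graph recovery is the Gaussian form of the light bulb problem. For a small fixed correlation, the best exponent known to us is $2\omega/3$ (Karppa, Kaski and Kohonen (2018)). Lowering the exponent in Theorem 2 would therefore require progress on graphs with one edge.

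## 5. Conclusion

A Gaussian graphical model of bounded degree can be recovered without examining all pairs of variables, even when it is extremely ill conditioned. The exponent of the running time does not depend on the degree. The result is theoretical, and leaves open whether a practical method has the same guarantee, and how far the sample size in case (b) can be lowered in subquadratic time.

## Appendix

### A.1. Proof of Proposition 1

The first lemma follows the amplification and aggregation scheme of Valiant (2015), with the fast aggregation of Karppa, Kaski and Kohonen (2018). We give a proof because we need real vectors and a nearly linear number of outputs. A query and an item form a *$\tau$-pair* if their absolute inner product is at least $\tau$.

**Lemma 1.** *There is an integer $Q=Q(\varepsilon)$ with the following property. Take queries and items as in Proposition 1. Let $\rho\le1/2$ and $\tau=\rho^Q\ge p^{-\varepsilon}$. If every query is in at most $p^{2\varepsilon}$ $\tau$-pairs, then all $\rho$-pairs can be listed in $N^\alpha p^{O(\varepsilon)}$ operations, with probability at least $1-p^{-25}$.*

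**Proof.** If $N\le p^{9\varepsilon}$, check all pairs. Otherwise let $g=2N^{1/3}$, and let $r$ be the least integer with $(\rho/\tau)^{2r}\ge64g$. For $Q\ge1+1/\varepsilon$,

$$
\tau^{-2r}\le(64gp^{2\varepsilon})^{Q/(Q-1)}\le64gp^{3\varepsilon}\le p .
$$

Since $\tau\le2^{-Q}$, it follows that $r\le(\log_2p)/(2Q)$. Let $q=\lceil30/\varepsilon\rceil$, and take $Q$ so large that $(2q)^r\le p^\varepsilon$. Put $h=\lceil\tau^{-2r}p^{4\varepsilon}\rceil\le N^{1/3}p^{8\varepsilon}$.

With independent standard Gaussian vectors $g_{at}$, map each vector $x$ to

$$
\tilde x=h^{-1/2}\Big(\prod_{t=1}^r\langle g_{at},x\rangle\Big)_{a\le h}.
$$

Then $\langle\tilde x,\tilde z\rangle$ is an average of $h$ independent terms with mean $\langle x,z\rangle^r$ and $L^q$ norm at most $(2q)^r$. By the Marcinkiewicz–Zygmund inequality, its deviation from the mean has $L^q$ norm at most $C_q\tau^rp^{-\varepsilon}$. By Markov's inequality, all the deviations are at most $\tau^r$, except with probability $O(p^{-26})$. On this event, $A_{xz}=\langle\tilde x,\tilde z\rangle^2$ is at least $\rho^{2r}/4$ for $\rho$-pairs, and at most $4\tau^{2r}$ for pairs that are not $\tau$-pairs.

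Assign the queries independently and uniformly to $\lceil N^{2/3}\rceil$ groups, and do the same for the items. All groups have size at most $g$, except with superpolynomially small probability. For a query group $U$, a subset $V$ of an item group, and independent random signs $s_x,s_z$, let

$$
Y=\sum_{x\in U,z\in V}s_xs_zA_{xz}
=\Big\langle\sum_{x\in U}s_x\tilde x\tilde x^T,\sum_{z\in V}s_z\tilde z\tilde z^T\Big\rangle .
$$

If $U\times V$ contains no $\tau$-pair, then $\mathrm EY^2\le16g^2\tau^{4r}$, so $|Y|\ge\rho^{2r}/4$ has probability at most $1/16$. If it contains a $\rho$-pair $(x,z)$, this probability is at least $1/4$, because $A_{xz}$ is the average of $s_xs_zY$ over the four values of $(s_x,s_z)$.

Draw the signs $O(\log p)$ times, and *mark* $(U,V)$ if this event has frequency at least $1/8$. Do so for every item group $V$, and for each subset $V_m$ of its items whose $m$th binary digit is one. Except with probability $p^{-30}$, every marked pair of sets contains a $\tau$-pair, and every pair of sets containing a $\rho$-pair is marked.

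For each marked pair of groups $(U,V)$, form the index whose $m$th digit is one exactly when $(U,V_m)$ is marked. Compare that item with every query in $U$. This finds a $\rho$-pair $(x,z)$ unless its groups contain a $\tau$-pair with an item other than $z$. The latter has probability at most $p^{2\varepsilon}(N^{-2/3}+N^{-1/3})\le1/2$. Hence $O(\log p)$ independent groupings find all the $\rho$-pairs with the stated probability.

Up to factors $p^{O(\varepsilon)}$, the map $x\mapsto\tilde x$ costs $N^{4/3}$. The group matrices cost $N^{2/3}N^{\omega/3}$. All their inner products form one matrix product, of cost $N^{2\omega/3}$. At most $Np^{2\varepsilon}$ pairs of groups are marked, so the final comparisons cost $N^{4/3}$. Each of these terms is at most $N^\alpha$. ∎

**Proof of Proposition 1.** Put $L=\lceil2/\varepsilon\rceil$, $\Lambda=Q^{L+1}$ and $\rho_t=\rho^{Q^t}$. Let $Z_0$ be the list of items. The seed determines $Z_1\supset\cdots\supset Z_L$, where each position in $Z_t$ is retained in $Z_{t+1}$ with probability $p^{-\varepsilon}$.

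For a query $x$, take the largest $t\le L$ for which $x$ forms a $\rho_t$-pair with an item of $Z_t$, and answer with the first such item. If there is no such $t$, answer "none". This rule has the stated properties.

Compute the answers in the order $t=L,\ldots,0$, removing each query once it is answered. Except with superpolynomially small probability, two things hold. First, $|Z_L|\le p^{2\varepsilon}$. Second, a query with no $\rho_{t+1}$-pair in $Z_{t+1}$ has at most $p^{2\varepsilon}$ such pairs in $Z_t$. Lemma 1 therefore applies at every level. ∎

In the rest of the appendix, we analyze the algorithms as if Search always returned the answers of this rule. They make at most $p^3$ calls, so the actual and analyzed runs differ with probability at most $p^{-17}$.

### A.2. A splitting lemma

Call a family $(x_i)_{i\in P}$ *$\chi$-spread* if $|P|^{-1}\sum_ix_ix_i^T\preceq\chi\,\mathrm{Id}$. The next lemma splits such a family while keeping a given correlated pair together. It was suggested by the link between high rank and small nonexpanding sets in Arora, Barak and Steurer (2015). The proof borrows alternating sampled levels from Thorup and Zwick (2005), and the bound on violated constraints from sampling arguments such as that of Clarkson (1995).

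**Lemma 2.** *Fix $a,\nu\in(0,1)$. For every sufficiently small $b>0$, there is a randomized procedure with the following properties. Its input is two families $(x_i)_{i\in P}$ and $(x_i)_{i\in P'}$ in a unit ball of dimension at most $p^\varepsilon$. The index sets are disjoint and of size at most $p$, and the second family is $p^{-a}$-spread. The procedure gives each index a tag in $(|P|+|P'|)^\alpha p^{O(\varepsilon)}$ operations. Equal vectors on the same side receive equal tags.*

*Fix one index on each side, whose vectors have absolute inner product at least $p^{-b}$. If their tags differ, let $Y=0$. Otherwise let $Y=\pi^{-\nu}$, where $\pi$ is the smaller of the fractions of $P$ and of $P'$ that carry their tag. Then $\mathrm EY\ge p^{2b}$.*

**Proof.** Let $L=\lceil4/(a\nu)\rceil$, $\Delta=p^{1/L}$ and $\chi_t=p^{-a+at/(2L+2)}$. Starting from $\rho_0=p^{-b}$, define

$$
\tau_t=(\rho_t/2)^\Lambda,\quad m_t=\lceil\tau_t^{-2\Lambda}\rceil+1,\quad
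\rho_{t+1}=\frac{\rho_t}{4m_t},\quad \Delta_t=\lceil10m_t\Delta\log p\rceil .
$$

For $t\le L+1$, the numbers $m_t$ and $1/\rho_t$ are at most $p^{Cb}$, with $C$ independent of $b$. For small $b$, all the searches below are therefore admissible and the time bound holds.

The procedure has stages $t=0,\ldots,L$. It changes the vectors, and exchanges the names $P$ and $P'$ between stages. At stage $t$, let $Z$ be the set of distinct nonzero vectors on side $P'$. We maintain that $|Z|\le p\Delta^{-t}$ and that side $P'$ is $\chi_t$-spread.

Draw a sample $Z^\circ$ of size $\lfloor|Z|/\Delta\rfloor$ from $Z$, with replacement. For each $i\in P$, start from $r_i=x_i$. Search for $r_i$ in $Z^\circ$ at threshold $\tau_t$, and replace $r_i$ by $r_i-\langle r_i,z\rangle z$ when the answer is $z$. Continue until the answer is "none". Each update lowers $\|r_i\|^2$ by at least $\tau_t^{2\Lambda}$, so $m_t$ calls suffice. Padding with zero vectors, we obtain

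$$
x_i=r_i+\sum_{h\le m_t}c_{ih}z_{ih},\qquad |c_{ih}|\le1,\quad z_{ih}\in Z^\circ\cup\{0\}. \tag{A.1}
$$

Choose $h$ uniformly from $[m_t]$. Let $H$ be spanned by the eigenvectors of $|P|^{-1}\sum_iz_{ih}z_{ih}^T$ with eigenvalues above $\chi_{t+1}$, so that $\dim H\le1/\chi_{t+1}$. Then make one of three moves, chosen uniformly.

- *Match.* Keep each element of $Z$ with probability $1/(2\Delta_t)$. Search for each $r_i$ among the kept elements at threshold $\rho_t/2$, and tag $i\in P$ by its answer. Tag each index of $P'$ by its own vector. Stop.
- *Filter.* Tag all of $P$ by 1. Tag $i\in P'$ by 1 if $\|\Pi_Hx_i\|\ge\rho_{t+1}$, and by 0 otherwise. Stop.
- *Continue.* Replace $x_i$ by $(\mathrm{Id}-\Pi_H)z_{ih}$ for $i\in P$, exchange the sides, and go to the next stage. If $t=L$, stop with all tags equal.

The last move preserves both invariants. Equal vectors on one side are treated identically throughout.

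Let $x$ and $x'$ be the current vectors of the fixed indices, on sides $P$ and $P'$, and let $r$ be the final residual of $x$. Suppose that $|\langle x,x'\rangle|\ge\rho_t$.

With probability at least $1/2$, at most $\Delta_t$ elements $z\in Z$ have $|\langle r,z\rangle|\ge\tau_t$. Indeed, $r$ is determined by its sequence of answers, so it has at most $(p+1)^{m_t}$ possible values. A value with more than $\Delta_t$ such elements can be final only if the sample misses all of them. This has probability at most $e^{-\Delta_t/(2\Delta)}\le p^{-5m_t}$. On the event just described, there are three cases.

First, suppose $|\langle r,x'\rangle|\ge\rho_t/2$. Under Match, with probability at least $1/(4\Delta_t)$, the vector $x'$ is the only kept element that forms a $\tau_t$-pair with $r$. The tags then agree. Spreadness and $\|x'\|\ge\rho_t$ give $\pi\le\chi_t/\rho_t^2$.

Otherwise, by (A.1), some $z$ in the expansion of $x$ has $|\langle z,x'\rangle|\ge2\rho_{t+1}$. Its position $h$ is chosen with probability $1/m_t$. In the second case, $\|\Pi_Hx'\|\ge\rho_{t+1}$ for this $h$. Filter then gives equal tags, and Markov's inequality gives $\pi\le\chi_t/(\chi_{t+1}\rho_{t+1}^2)$. In the third case, $\|\Pi_Hx'\|<\rho_{t+1}$, and Continue leaves the pair with absolute inner product at least $\rho_{t+1}$.

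Let $V_t$ be the infimum of the conditional expectation of $Y$ over states at stage $t$ with $|\langle x,x'\rangle|\ge\rho_t$. At stage $L$ the sample is empty, so the first case holds. With $V_{L+1}=\infty$, we have shown that

$$
V_t\ge\frac16\min\Big\{\frac1{4\Delta_t}\Big(\frac{\rho_t^2}{\chi_t}\Big)^\nu,\ 
\frac1{m_t}\Big(\frac{\chi_{t+1}\rho_{t+1}^2}{\chi_t}\Big)^\nu,\ \frac{V_{t+1}}{m_t}\Big\}.
$$

Since $\chi_t\le p^{-a/2}$ and $1/L\le a\nu/4$, it follows that $V_0\ge p^{a\nu/(2L+2)-C'b}$, with $C'$ independent of $b$. This is at least $p^{2b}$ for small $b$. ∎

### A.3. Proof of Theorem 1

The algorithm alternates between two operations. *Balancing* moves directions shared by many vectors into common subspaces, in the spirit of the transform of Forster (2002). *Refinement* splits the vectors into smaller classes. We show that any given $k$-tuple has probability at least $p^{-\varepsilon}/2$ of being decomposed into nearly orthogonal pieces at some point.

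*Parameters.* Let $\nu=\varepsilon/(k2^k)$, $\gamma=2^{-k-1}$ and $a_k=\min(\varepsilon,\zeta)/10$. For $j=k,\ldots,2$, choose $0<a_{j-1}\le a_j/10$ so small that Lemma 2 holds with $a=a_j$ and $b=5a_{j-1}$. Put

$$
\eta_0=a_1,\qquad \mu=\exp(-2p^{\eta_0}),\qquad D_j=\lfloor p^{4a_j}\rfloor .
$$

*Labels.* An *element* is a pair $(c,i)\in[k]\times[p]$, and $c$ is its color. Refinement number $t$ chooses a set $J_t\subseteq[k]$ and gives a tag to every element with color in $J_t$.

For $c\in I\subseteq[k]$ with $|I|\ge2$, the *$I$-label* of $(c,i)$ consists of the set $I$ and the element's tags from all past refinements with $J_t\supseteq I$. Its $\{c\}$-label is $(c,i)$ itself. If $I\subset J$, an $I$-label determines a $J$-label. For a $J$-label $\ell$ and $c\in J$, define the class

$$
P(c,\ell)=\{i:(c,i)\text{ has $J$-label }\ell\}.
$$

A tuple $(i_1,\ldots,i_k)$ is *intact* if, in each past refinement, the elements $(c,i_c)$ with $c\in J_t$ received the same tag. An intact tuple has a well-defined $I$-label $\ell_I$ for every nonempty $I$.

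*Balancing.* This is done afresh for the current labels. Each label $\ell$ carries a matrix $R_\ell$. Initially $R_{(c,i)}$ has the single column $v_i$, and the other matrices have no columns. Let $E_\ell$ be the span of the left singular vectors of $R_\ell$ with singular values at least $\mu$.

Take $c\in I\subsetneq J$ with $j=|J|$, and a $J$-label $\ell$ with $P(c,\ell)$ nonempty. Let $\bar\Pi$ be the average of $\Pi_{E_{\ell'}}$ over $i\in P(c,\ell)$, where $\ell'$ is the $I$-label of $(c,i)$. We require

$$
\bar\Pi\preceq p^{-a_j}\mathrm{Id},\qquad \operatorname{tr}(\bar\Pi\,\Pi_{E_\ell})\le p^{-a_j}. \tag{A.2}
$$

If the first condition fails, let $W$ be spanned by a leading eigenvector of $\bar\Pi$. If only the second fails, let $W=E_\ell$. In either case, $\operatorname{tr}(\bar\Pi\,\Pi_W)>p^{-a_j}$.

We then *push* into $\ell$. This means appending an orthonormal basis of $W$ to $R_\ell$, and replacing $R_{\ell'}$ by $(\mathrm{Id}-\Pi_W)R_{\ell'}$ for every $I$-label $\ell'$ that determines $\ell$. Repeat until (A.2) holds everywhere. All columns keep norm at most one.

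We claim that a label with $|J|=j$ receives at most $p^{2a_j}$ pushes and has at most $D_j$ columns. This is clear for $j=1$, and we use induction on $j$.

Let $\phi(R)=\log\det(\mathrm{Id}+\mu^{-2}RR^T)\ge0$. Appending a column raises $\phi$ by at most $\log(1+\mu^{-2})\le5p^{\eta_0}$. If $O$ is an orthonormal basis matrix of $W$ and $E$ is the space attached to $R$, then

$$
\begin{aligned}
\phi((\mathrm{Id}-\Pi_W)R)-\phi(R)
&=\log\det\big(\mathrm{Id}-O^TR(\mu^2\mathrm{Id}+R^TR)^{-1}R^TO\big)\\
&\le-\tfrac12\operatorname{tr}(\Pi_E\Pi_W).
\end{aligned}
$$

The inequality holds because $R(\mu^2\mathrm{Id}+R^TR)^{-1}R^T\succeq\Pi_E/2$.

Fix $(c,I,\ell)$, and average $\phi(R_{\ell'})$ over the class, as in the definition of $\bar\Pi$. By induction, the initial value and all the increases of this average total at most $5p^{\eta_0}D_{j-1}$. Each push caused by $(c,I,\ell)$ lowers it by at least $p^{-a_j}/2$. Summing over $(c,I)$, the number of pushes into $\ell$ is at most

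$$
10k2^kp^{\eta_0+4a_{j-1}+a_j}\le p^{2a_j}.
$$

A push raises the rank of $R_\ell$ by at most one, and projections do not raise it. Each push therefore appends at most $p^{2a_j}$ columns. This proves the claim.

Balancing takes $p^{1+O(\varepsilon)}$ operations. To see this, store the matrices $\bar\Pi$ and a list of the violated conditions. After a push into $\ell$, it suffices to visit the elements with label $\ell$, update their contributions to the averages, and retest the conditions at their labels. Each element is visited at most $2^kp^{2a_k}$ times.

*Representation.* Fix an intact tuple and let $u=\sum_cy_cv_{i_c}$. During balancing we maintain

$$
u=\sum_{I\ne\emptyset}R_{\ell_I}y_I,
$$

starting from $y_{\{c\}}=y_c$. Only pushes into the tuple's own labels affect this identity. In a push from $I$ into $\ell_J$, give each new column $w$ the coefficient $\langle w,R_{\ell_I}y_I\rangle$, computed before the projection. The identity is preserved, old coefficients do not change, and each new coefficient has absolute value at most $|y_I|_1$.

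By induction on $|I|$, we get $|y_I|_1\le D_2\cdots D_k|y|_1\le p|y|_1$. Discarding the singular values below $\mu$ gives

$$
u=\sum_Iu_I+e,\qquad u_I\in E_{\ell_I},\qquad\|e\|\le2^kp\mu|y|_1. \tag{A.3}
$$

After each balancing, we add an orthonormal basis of every $E_\ell$ to $\mathcal D$. Call an intact tuple *resolved* if

$$
\|\Pi_{E_{\ell_I}}\Pi_{E_{\ell_{I'}}}\|_2\le\gamma\quad\text{for all }I\ne I'. \tag{A.4}
$$

For a resolved tuple, $\|u-e\|^2\ge(1-2^k\gamma)\sum_I\|u_I\|^2=\frac12\sum_I\|u_I\|^2$. Hence $u-e$ is a combination of vectors of $\mathcal D$ whose coefficients have $\ell_1$ norm at most

$$
(2^{k+1}D_k)^{1/2}\|u-e\|\le p^\zeta(\|u\|+\|e\|).
$$

Together with (A.3), this proves (3.1) for all $y$ supported on the tuple. It remains to resolve every tuple.

*Refinement.* After balancing, choose uniformly an ordered pair $(I,I')$ of nonempty sets with $I'\not\subseteq I$. Let $J=I\cup I'$ and $j=|J|$. The refinement tags the elements with colors in $J$, in one of two ways.

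(i) Suppose $I\subsetneq I'=J$, and let $c=\min I$. Tag $(c,i)$ by 1 if the spaces $E,E'$ at its $I$-label and its $J$-label satisfy $\|\Pi_E\Pi_{E'}\|_2>\gamma$, and by 0 otherwise. Tag all elements of the other colors in $J$ by 1.

(ii) Suppose that neither set contains the other. Let $c=\min(I\setminus I')$ and $c'=\min(I'\setminus I)$, and draw $h,h'$ independently and uniformly from $[D_{j-1}]$. Give $(c,i)$ the $h$th basis vector of the space at its $I$-label. Give $(c',i)$ the $h'$th basis vector of the space at its $I'$-label. Use the zero vector if the dimension is too small.

In case (ii), apply Lemma 2 to the two classes $P(c,\ell)$ and $P(c',\ell)$ of each $J$-label $\ell$ for which both are nonempty. They are $p^{-a_j}$-spread by (A.2). The resulting tags depend only on the $I$-label on the first side, and on the $I'$-label on the second. Give every element with color in $I$ the tag of its $I$-label, and every element with color in $I'\setminus I$ the tag of its $I'$-label. Undefined tags are set to zero.

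Since $\alpha\ge1$, a refinement costs $p^{\alpha+O(\varepsilon)}$ operations.

*Progress.* Fix a tuple. Let $\Phi=0$ if it is not intact, and otherwise let

$$
\Phi=\prod_{|J|\ge2}\prod_{c\in J}|P(c,\ell_J)|^{-\nu}\in[p^{-\varepsilon},1].
$$

Classes only shrink. We claim that if the tuple is intact but unresolved, the next refinement at least doubles $\Phi$ in conditional expectation. With probability at least $4^{-k}$, the refinement picks a given pair that violates (A.4).

In case (i), the tuple then stays intact. By the second condition in (A.2) and Markov's inequality, $P(c,\ell_J)$ shrinks to a fraction at most $p^{-a_j}/\gamma^2$ of its size. The expected factor is at least $4^{-k}(\gamma^2p^{a_j})^\nu\ge2$.

In case (ii), some basis vectors of the two spaces have absolute inner product at least $\gamma/D_{j-1}\ge p^{-5a_{j-1}}$. They are selected with probability at least $p^{-8a_{j-1}}$. If their tags agree, the tuple stays intact and $\Phi$ is multiplied by at least the variable $Y$ of Lemma 2. The expected factor is at least $4^{-k}p^{-8a_{j-1}}p^{10a_{j-1}}\ge2$. This proves the claim.

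Run $t_1=\lceil\log_2p\rceil$ rounds of balancing and refinement, numbered from zero. Let $\pi_t$ be the probability that the tuple is first resolved in round $t$. Let $q_t$ be the expectation of $\Phi$ at the start of round $t$, restricted to the event that the tuple was not resolved earlier. The claim and $\Phi\le1$ give $q_{t+1}\ge2(q_t-\pi_t)$. Therefore

$$
p^{-\varepsilon}\le q_0\le\sum_{t<t_1}\pi_t+2^{-t_1},
$$

and the tuple is resolved with probability at least $p^{-\varepsilon}/2$.

Repeat the whole process $\lceil p^{2\varepsilon}\rceil$ times independently, and pool the lists. All $p^k$ tuples are resolved at least once, except with probability $p^k\exp(-p^\varepsilon/2)$. Each round contributes at most $k2^kpD_k$ vectors, so $|\mathcal D|\le p^{1+3\varepsilon}$. The total cost is $p^{\alpha+O(\varepsilon)}$. ∎

### A.4. Proof of Theorem 2

*Parameters and cost.* In case (a), $\rho^{-1}\le(dK/\kappa)^{10}$. Hence $n_0\le(dK/\kappa)^{C_1}\log p$ for a large $C_1=C_1(\varepsilon)$, and we take $\eta=\varepsilon/(2C_1)$. In case (b), take $\eta=\min(\eta_0/2,\zeta/10)$. Then $\rho^{-1}\le p^{2\zeta}$ and $\rho^{-2\Lambda}\le p^{2\varepsilon/5}$.

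In both cases, $n_0\le\min(n,p^\varepsilon)$ and $\rho^\Lambda\ge p^{-\varepsilon}$, so the subroutines apply. There are at most $p^\varepsilon$ runs of Fit, each with at most $p^\varepsilon$ rounds. This gives the time bound. In case (b), all the dictionaries satisfy (3.1), except with probability $p^{-9}$.

We use the bounds

$$
\mathrm P\{\chi^2_m\le(1-x)m\}\le e^{-mx^2/4},\qquad
\mathrm P\{\chi^2_m\ge(1+x)m\}\le e^{-mx^2/8},
$$

valid for $0<x\le1$ (Laurent and Massart (2000), Lemma 1). Write $\sigma_j^2=1/\theta^*_{jj}$ and $\beta_{jl}=-\theta^*_{jl}/\theta^*_{jj}$. Then

$$
\mathbf X_j=\sum_{l\in N_j}\beta_{jl}\mathbf X_l+\xi_j,\qquad
\xi_j\sim N(0,\sigma_j^2\mathrm{Id}),\qquad
|\beta_{jl}|\sqrt{\Sigma^*_{ll}}\le K\sigma_j .
$$

Except with probability $p^{-10}$, for all $j$,

$$
\tfrac12\le\frac{\|\mathbf X_j\|}{\sqrt{n_0\Sigma^*_{jj}}}\le2,\qquad
\|\xi_j\|^2\le(1+\delta)n_0\sigma_j^2. \tag{A.5}
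$$

An update in (F3) multiplies $\|r_j\|^2$ by a factor between $1/4$ and $1-\rho^{2\Lambda}/3$.

*Upper bound on the residual.* We show that, on these events,

$$
\hat s_j(T,A)\le(1+5\delta)\sigma_j^2\quad\text{if }N_j\subseteq A. \tag{A.6}
$$

Consider a round in which $\|r_j\|^2>(1+\delta)^3n_0\sigma_j^2$, and let

$$
u=r_j-\xi_j=\sum_{l\in N_j}\beta_{jl}\mathbf X_l-f_j .
$$

Then $\|u\|\le2\|r_j\|$ and $\langle r_j,u\rangle\ge\delta\|r_j\|^2/2$. The vector $u$ is a combination of at most $d$ of the vectors in (F1). Since $\|f_j\|\le2\|\mathbf X_j\|$, its coefficients satisfy

$$
|y|_1\le4dK\sigma_j\sqrt{n_0}\le4dK\|r_j\|.
$$

In case (a), it follows at once that $\max_{w\in\mathcal D}|\langle r_j,w\rangle|\ge\rho\|r_j\|$. In case (b), the same conclusion follows from (3.1), because $4dKe^{-p^{\eta_0}}\le\delta/4$. Thus $f_j$ is updated in every such round.

Initially $\|r_j\|^2\le4K^2n_0\sigma_j^2$, and $(1-\rho^{2\Lambda}/3)^{t_0}\le1/(4K^2)$. Since residuals never increase and $(1+\delta)^3\le1+5\delta$, we obtain (A.6).

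*Lower bound on the residual.* We next show that, except with probability $p^{-9}$, every run and every $j\in T$ satisfy

$$
\hat s_j(T,A)\ge
\begin{cases}(1-\delta)\sigma_j^2&\text{always},\\
(1-\delta)(1+20\delta)\sigma_j^2&\text{if }N_j\not\subseteq A.\end{cases} \tag{A.7}
$$

Fix the sets $T,A$, all the seeds, and $l\in N_j\setminus A$. Condition on the columns other than $\mathbf X_j$ and $\mathbf X_l$. Note that $l$ may belong to $T$.

The *transcript* of an index in $T$ lists, for each round, its answer, given as a position in $\mathcal D$, and its step $\lambda$. On (A.5), the steps for $j$ satisfy

$$
\rho^\Lambda2^{-t_0-3}\le\frac{|\lambda|}{\sqrt{n_0\Sigma^*_{jj}}}\le1 .
$$

Thus $|\lambda|$ belongs to a deterministic set of at most $p$ powers of two. The same holds for $l$ if $l\in T$. The transcripts of $j$ and $l$ therefore belong to a deterministic set of at most $p^{8t_0}$ possibilities.

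These transcripts determine all the fits, by induction on the rounds. Indeed, the dictionary depends only on the columns in $A$, the current fits and the seeds. By Proposition 1, the answer for any other index depends only on its own residual, the dictionary and the seed. Consequently, on (A.5), the final $f_j$ lies in a set of at most $p^{8t_0}$ vectors that is fixed by the conditioning.

Conditionally, $\mathbf X_j$ is Gaussian with covariance $\varsigma^2\mathrm{Id}$, where

$$
\varsigma^2=\frac{\theta^*_{ll}}{\theta^*_{jj}\theta^*_{ll}-(\theta^*_{jl})^2}\ge(1+\kappa^2)\sigma_j^2 .
$$

A noncentral chi-square variable is stochastically larger than a central one. So, for each fixed vector $f$,

$$
\mathrm P\{\|\mathbf X_j-f\|^2\le(1-\delta)n_0\varsigma^2\}\le e^{-n_0\delta^2/4}\le p^{-25t_0}.
$$

A union bound over the transcripts, the runs and the indices proves the second line of (A.7). For the first line, repeat the argument, conditioning on all columns except $\mathbf X_j$.

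*Recovery of the graph.* For an ordered edge $(j,l)$, consider the event that $j\in T$, $l\in U$, and no other neighbor of $j$ is in $T\cup U$. Its probability is at least $(2d)^{-2}(1-1/d)^{d-2}\ge1/(11d^2)$. Except with probability $p^{-4}$, it occurs for every ordered edge in some draw of Step 1.

Every nonisolated $j$ then has a run with $N_j\subseteq A$. By (A.6) and (A.7), its smallest value of $\hat s_j/\sigma_j^2$ lies in $[1-\delta,1+5\delta]$. For an isolated $j$, all values lie in this interval. Since $\delta\le1/20$,

$$
1+5\delta\le(1+10\delta)(1-\delta),\qquad
(1+10\delta)(1+5\delta)<(1-\delta)(1+20\delta).
$$

Hence a run fails for $j$ exactly when $N_j\not\subseteq A$.

If $T$ contains a neighbor of $j$, both digits always fail. Otherwise, exactly one digit fails in every position if and only if $U$ contains exactly one neighbor of $j$, and the failing digits spell that neighbor. Thus $\hat S=S$.

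*Error bounds.* It suffices to analyze Step 3 with the fixed support $S$. Put $\epsilon_n=\sqrt{\log p/n}$ and $m=n-|N_j|$. By enlarging $C_1$ in case (a), and for large $p$ in case (b), we may assume that $m\ge n/2$ and that $\epsilon_n/\kappa$ is below any prescribed absolute constant.

We have $m\hat\sigma_j^2/\sigma_j^2\sim\chi^2_m$. Also, $\hat\beta_{jl}-\beta_{jl}=\sigma_jZ/\sqrt V$, where $Z$ is standard normal and $V$ is the residual sum of squares of $X_l$ on the other neighbors of $j$. The variable $V$ is a $\chi^2_{m+1}$ variable multiplied by a conditional variance that is at least $1/\theta^*_{ll}$.

Except with probability $p^{-3}$, it follows that $|\tilde\theta_{jj}/\theta^*_{jj}-1|\le C\epsilon_n$ and $|\hat\beta_{jl}-\beta_{jl}|\le C\epsilon_n\sqrt{\theta^*_{ll}/\theta^*_{jj}}$ for all $j$ and $l\in N_j$, with $C$ absolute. Since $|\theta^*_{lj}|\le\sqrt{\theta^*_{ll}\theta^*_{jj}}$, there is an absolute constant $C_0$ such that

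$$
|\tilde\theta_{lj}-\theta^*_{lj}|\le C_0\epsilon_n\sqrt{\theta^*_{ll}\theta^*_{jj}}\qquad\text{for all }(l,j)\in S. \tag{A.8}
$$

We may assume $C_0\epsilon_n\le\kappa/2$. Then (A.8) gives the off-diagonal bound, and shows that no edge vanishes in $\hat\Theta$.

Let $D=\operatorname{diag}(\Theta^*)$. The symmetric matrix $D^{-1/2}\{(\tilde\Theta+\tilde\Theta^T)/2-\Theta^*\}D^{-1/2}$ has absolute row sums, and hence spectral norm, at most $C_0d\epsilon_n$. Moreover, $D/2\preceq\operatorname{diag}(\tilde\Theta)\preceq3D/2$. By (2.2),

$$
\Theta^*\preceq\hat\Theta\preceq\Theta^*+4C_0d\epsilon_nD .
$$

This gives positive definiteness and the spectral bound, and the max norm and Frobenius bounds follow from it. The exceptional probabilities sum to less than $p^{-2}$. ∎
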